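\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\Ub}{\bar{\mathcal{U}}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mf}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}

\title{A Short Proof of the Mean Field Theorems for Randomized\\
Job Assignment in Heterogeneous Clusters of Shared Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mukhopadhyay, Karthik and Mazumdar studied $N$ processor sharing servers of
$M$ different speeds, with Poisson arrivals and exponential job lengths. Each
job samples a fixed positive number of servers of every speed and joins the
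one with the fewest jobs, or the one with the highest rate per job. Their main
result is that, when the load is below capacity, the mean field has a unique
equilibrium with finite mean, this equilibrium attracts every initial state
with finite mean, and the stationary distributions concentrate on it as
$N\to\infty$. Its tails decay doubly exponentially if at least two servers are
sampled in total.

We give a short proof that covers both schemes and every $M$ at once. The
equilibrium is the least fixed point of one order preserving map. Global
attraction and convergence of the stationary distributions then follow from a
single comparison lemma for this map. The second of these deductions uses
neither the differential equations nor a finite time limit theorem. We also
include proofs of stability, convergence to the mean field and propagation of
chaos.
\end{abstract}

\section{Introduction}

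Suppose that a dispatcher serves several large clusters of processor sharing
servers, and that the servers within each cluster have a common speed. When a
job arrives, the dispatcher inspects a few servers from every cluster and sends
the job to the best of them. The problem is to describe the occupancies of the
servers in equilibrium when the clusters are large. Mukhopadhyay, Karthik and
Mazumdar~\cite{MKM} answered this question for two natural meanings of
``best''. Our aim is to prove their result by a shorter route.

\subsection{Motivation}

When all servers are identical, the equilibrium of the mean field is given by a
formula. No such formula is available for servers of different speeds, and
in~\cite{MKM} even existence takes several pages. (All references to statements
and proofs in~\cite{MKM} are to the arXiv version.) The equilibrium is found by
a shooting argument, which follows the roots of recursively defined polynomials
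through nested intervals and is written out for two server types and the first
scheme. Global attraction is then obtained from a comparison theorem for the
differential equations and an induction on time integrals. Finally, the
stationary distributions are handled by an interchange of limits, which rests
on global attraction, on convergence of operator semigroups and on a coupling.

We show that all three conclusions come from two elementary facts about the
drift: a small Euler step preserves the coordinatewise order, and the arrival
terms telescope.

\subsection{Related literature}

The model with identical servers was analyzed in~\cite{VDK,Mitz}, and
propagation of chaos was proved in~\cite{Graham}. The proof of global
attraction in~\cite{MKM} follows the monotone flow method of~\cite{VDK,MS}.
That method was extended to hyperexponential job lengths in~\cite{VH}. It was
used in~\cite{ZMW} for heterogeneous servers under a different sampling rule.
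In these works, global attraction is the route to the stationary limit. It is
also a hypothesis of the approach through Stein's method~\cite{Ying}. For
identical servers, \cite{LM} instead combines the stationary generator
equations with concentration inequalities. More general ways of sampling from
speed classes were studied in~\cite{AJ}, where asymptotic independence is
assumed.

The closest precedent for our argument is Stolyar's analysis of pull-based
routing~\cite{Stolyar}. There, the fluid path that starts from the empty state
gives a lower bound, and the balance between arrivals and departures rules out
any excess over it. We use the same principle, but apply it to a fixed point
equation and not to paths.

Several other ingredients are borrowed. Listing the pairs (type, occupancy) in
one sequence goes back to the analysis of asymmetric tie breaking in~\cite{MV}.
Iteration from the least element is the usual constructive form of Tarski's
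theorem~\cite{Tarski}. Treating upper and lower limits as sub- and
supersolutions is familiar from the fluctuation method~\cite{HHG} and from
viscosity solutions~\cite{BP}. The passage from monotonicity to an $\ell^1$
bound is due to Crandall and Tartar~\cite{CT}. Our proofs of stability, of the
finite time limit and of propagation of chaos are standard arguments
(see~\cite{MT}, \cite{Kurtz} and~\cite{Sz}, respectively), included to make the
paper self-contained.

\subsection{Main results}

We assume Poisson arrivals and exponential job lengths, and that at least one
server of each type is sampled. For both schemes, any number of types and any
load below capacity, we prove the following results of~\cite{MKM}. The theorems
carry the same numbers as they do there.

\begin{itemize}
\item The finite system is stable (Theorem~\ref{thm:stab}).

\item The mean field has an equilibrium $\mf P$ with finite mean. Its tails
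decay doubly exponentially if at least two servers are sampled in total, which
is automatic when there are two or more types (Theorem~\ref{thm:exist}). We
obtain $\mf P$ by iterating an order preserving map $T$ from the empty state.

\item Every solution of the mean field equations with finite initial mean
converges to $\mf P$, and no other equilibrium has finite mean
(Theorem~\ref{thm:attract}). The proof applies a comparison lemma
(Lemma~\ref{lem:comp}) to the lower and upper limits of the solution.

\item The stationary distributions converge to the point mass at $\mf P$
(Theorem~\ref{thm:stat}). The proof applies the same lemma to a limit point
and its essential infimum.
\end{itemize}

The last step is where we depart most from the earlier proofs. Any limit $\mf V$
of the stationary states satisfies
$\E[T^{(j)}_k(\mf V)\mid V^{(j)}_k]=V^{(j)}_k$ in each coordinate, and this
identity gives $\mf V\ge\mf P$ directly. No interchange of limits is needed.

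We also prove convergence to the mean field from convergent initial states
(Theorem~\ref{thm:mf}), and propagation of chaos when the initial states are
exchangeable within each type and their limit has finite mean
(Proposition~\ref{prop:chaos}). No result of~\cite{MKM} is used. One moment
bound used there is in fact false in general, and we replace it
(Remark~\ref{rmk:false}). We do not treat the discussion in~\cite{MKM} of the
arrival process at a tagged server or of non-exponential job lengths.

\subsection{Organization}

Section~\ref{sec:model} sets out the model and puts the two schemes in a common
form. Stability is proved in Section~\ref{sec:stab}, and
Section~\ref{sec:mf} contains the main argument. Section~\ref{sec:comp} explains
how to compute the equilibrium, and Section~\ref{sec:concl} concludes. Two
routine finite time arguments are given in the appendices.

\section{Model and notations}\label{sec:model}

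The server types are indexed by $\J=\{1,\dots,M\}$. There are $N\gamma_j$
servers of type $j$, each of capacity $C_j$, where $\gamma_j>0$,
$\sum_j\gamma_j=1$ and $0<C_1\le\dots\le C_M$. Arrivals form a Poisson process
of rate $N\lambda>0$, and job lengths are independent and exponential with mean
$1/\mu$. Thus a busy server of type $j$ completes jobs at rate $\mu C_j$. Each
arrival samples $d_j\ge1$ distinct servers of type $j$ uniformly at random,
independently for each $j\in\J$. We only consider $N$ for which every
$N\gamma_j$ is an integer not smaller than $d_j$.

A server of type $j$ with $q$ jobs is given the \emph{score} $q/w_j$, and the
job joins a sampled server of least score. Ties go to the largest type index,
and are broken uniformly at random within a type. The schemes differ only in
the weights $w_j$.

\subsection{Scheme 1}
Here $w_j=1$ for all $j$, so the job joins a sampled server with the fewest
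jobs.

\subsection{Scheme 2}
Here $w_j=C_j$, so the job joins a sampled server with the largest value of
$C_j/q$. From now on we use only that $0<w_1\le\dots\le w_M$, and every
statement applies to both schemes.

\subsection{Notations}

We put
\[
c_j=\mu\gamma_jC_j,\qquad c=\sum_jc_j,\qquad \rho=\lambda/c,\qquad
d=\sum_jd_j,\qquad \sigma=w_M/w_1 .
\]
Let $\Ub$ be the set of sequences $1=u_0\ge u_1\ge\dots\ge0$, and let $\U$ be
the set of summable sequences in $\Ub$. For
$\mf u=(u^{(j)}_k)_{j\in\J,\,k\ge0}$, define
\[
\norm{\mf u}=\sup_{j,k}\frac{|u^{(j)}_k|}{k+1},\qquad
\norm{\mf u}_1=\sum_j\sum_{k\ge1}\gamma_j|u^{(j)}_k|,\qquad
D(\mf u)=\sum_jc_ju^{(j)}_1 .
\]
The last two quantities are the number of jobs and the departure rate, both per
server. We give $\Ub^M$ the metric induced by $\norm{\cdot}$. This makes it
compact, and convergence in it is coordinatewise convergence. Inequalities,
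suprema, infima and expectations of vectors are coordinatewise. The least
element of $\Ub^M$ is the empty state $\mf e$, with $e^{(j)}_k=0$ for $k\ge1$.
We say that $\mf u$ has \emph{vanishing tails} if $u^{(j)}_k\to0$ as
$k\to\infty$ for every $j$.

A job that joins a type $j$ server holding $k-1$ jobs is said to take the
\emph{position} $(j,k)$. List all positions $(j,k)$, $k\ge1$, in increasing
order of $(k-1)/w_j$, with the larger type first in a tie. Then both schemes
have the same description: \emph{the job takes the earliest position that its
sample offers}.

Let $n_i(m)$ be the number of type $i$ positions among the first $m$ in the
list. Each $n_i(m)$ tends to infinity with $m$. If the $m$th position is
$(j,k)$, then
\begin{equation}\label{eq:n}
n_i(m)=\begin{cases}
\lceil (k-1)w_i/w_j\rceil, & i<j,\\
\lfloor (k-1)w_i/w_j\rfloor+1, & i\ge j .
\end{cases}
\end{equation}
Finally, set
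\[
F_m(\mf u)=\prod_{i\in\J}\bigl(u^{(i)}_{n_i(m)}\bigr)^{d_i},\qquad m\ge0 .
\]

\section{Stability analysis}\label{sec:stab}

We use the Foster--Lyapunov criterion in the following form
(\cite[Theorems 11.3.4 and 14.3.7]{MT}, applied to the uniformized chain).
Consider an irreducible Markov chain on a countable set, with bounded total
jump rates and generator $A$. Suppose that $AW\le b-G$, where $b$ is a constant,
$W,G\ge0$, and $G$ has finite sublevel sets. Then the chain is positive
recurrent, and the stationary mean of $G$ is at most $b$.

Let $y_j$ denote the average occupancy of the type $j$ servers.

\begin{theorem}\label{thm:stab}
Suppose that
\begin{equation}\label{eq:load}
\lambda<\mu\sum_{j\in\J}\gamma_jC_j,\qquad\text{that is, }\rho<1 .
\end{equation}
Then the vector of occupancies is positive recurrent for every $N$, and in
stationarity
\begin{equation}\label{eq:moment}
\sum_j\frac{c_j}{w_j}\,\E[y_j]\le\frac1{1-\rho}\sum_j\frac{c_j}{w_j}.
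\end{equation}
\end{theorem}

\begin{proof}
With positive probability, each job in a long run of arrivals joins a server of
least score in the whole system. This makes every occupancy large, after which
departures can lead to any prescribed state. Hence the chain is irreducible.

Let $W$ be the sum over all servers of $q(q-1)/(2w_j)$, where $q$ is the
occupancy of the server and $j$ is its type. An arrival increases $W$ by the
least score in its sample. The sample contains a uniformly distributed server
of each type, so the expected increase is at most
$\min_jy_j/w_j\le c^{-1}\sum_jc_jy_j/w_j$. A departure from a type $j$ server
with $q\ge1$ jobs decreases $W$ by $(q-1)/w_j$. Therefore
\[
\frac{AW}{N}\le\rho\sum_j\frac{c_jy_j}{w_j}-\sum_j\frac{c_j(y_j-1)}{w_j}
=\sum_j\frac{c_j}{w_j}-(1-\rho)\sum_j\frac{c_jy_j}{w_j},
\]
and the criterion gives both assertions.
\end{proof}

\section{Mean field analysis}\label{sec:mf}

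Let $x^{(j)}_{N,k}(t)$ be the fraction of type $j$ servers that hold $k$ or more
jobs at time $t$. These fractions form a Markov process $\mf x_N(t)$ in $\Ub^M$.

A job misses the first $m$ positions exactly when, for every $i$, all its
sampled servers of type $i$ hold at least $n_i(m)$ jobs. In state $\mf x$ this
has probability $F_m(\mf x)+O(1/N)$, uniformly in $m$ and $\mf x$. Indeed,
sampling with and without replacement can be coupled to agree outside an event
of probability at most $\sum_id_i^2/(N\gamma_i)$. So, if $(j,k)$ is the $m$th
position, then $x^{(j)}_k$ moves in steps of size $1/(N\gamma_j)$,
\begin{equation}\label{eq:rates}
\text{up at rate }N\lambda\bigl(F_{m-1}(\mf x)-F_m(\mf x)\bigr)+O(1),\qquad
\text{down at rate }Nc_j\bigl(x^{(j)}_k-x^{(j)}_{k+1}\bigr).
\end{equation}
The limiting drift $\mf f$ is therefore given by $f^{(j)}_0=0$ and
\begin{align}
f^{(j)}_k(\mf u)
&=\frac{\lambda}{\gamma_j}\bigl(F_{m-1}(\mf u)-F_m(\mf u)\bigr)
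-\mu C_j\bigl(u^{(j)}_k-u^{(j)}_{k+1}\bigr)\label{eq:f1}\\
&=\frac{\lambda}{\gamma_j}
\Bigl(\bigl(u^{(j)}_{k-1}\bigr)^{d_j}-\bigl(u^{(j)}_k\bigr)^{d_j}\Bigr)
\prod_{i\ne j}\bigl(u^{(i)}_{n_i(m)}\bigr)^{d_i}
-\mu C_j\bigl(u^{(j)}_k-u^{(j)}_{k+1}\bigr).\label{eq:f2}
\end{align}
By~\eqref{eq:n}, this is the drift in equation (4.5) of~\cite{MKM} for
Scheme~1, and the one in equation (4.9) there for Scheme~2.

Fix $h>0$ with $h\lambda d_j/\gamma_j\le1/2$ and $h\mu C_j\le1/2$ for all $j$,
and define
\[
T(\mf u)=\mf u+h\,\mf f(\mf u).
\]
The equilibria, that is, the zeros of $\mf f$, are the fixed points of $T$.

\begin{lemma}\label{lem:T}
The map $T$ sends $\Ub^M$ continuously into itself and preserves order. More
precisely, if $\mf u\ge\mf v$ in $\Ub^M$, then for all $j\in\J$ and $k\ge1$,
\begin{equation}\label{eq:mono}
T^{(j)}_k(\mf u)-T^{(j)}_k(\mf v)\ge
h\mu C_j\bigl(u^{(j)}_{k+1}-v^{(j)}_{k+1}\bigr).
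\end{equation}
\end{lemma}

\begin{proof}
Each coordinate of $T$ is a polynomial, so $T$ is continuous. Omit the
superscript $(j)$. By~\eqref{eq:f2} and the choice of $h$,
\[
T_k(\mf u)=u_k+\alpha(u_{k-1}-u_k)-\beta(u_k-u_{k+1})
\quad\text{for some }\alpha,\beta\in[0,1/2].
\]
Hence $(u_k+u_{k+1})/2\le T_k(\mf u)\le(u_{k-1}+u_k)/2$, which shows that
$T(\mf u)\in\Ub^M$.

On $\Ub^M$, the partial derivative of $T_k$ in $u_k$ is at least
$1-h\lambda d_j/\gamma_j-h\mu C_j\ge0$. The one in $u_{k+1}$ equals $h\mu C_j$,
and all the others are nonnegative because $u_{k-1}\ge u_k$. Integrating along
the segment from $\mf v$ to $\mf u$ gives~\eqref{eq:mono}.
\end{proof}

\subsection{Convergence to the mean field}

The \emph{mean field} started at $\mf g$ is the solution $\mf u(t,\mf g)$ of
\begin{equation}\label{eq:ode}
\dot{\mf u}(t)=\mf f(\mf u(t)),\qquad \mf u(0)=\mf g .
\end{equation}
The two results of this subsection hold for every $\lambda$.

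\begin{theorem}\label{thm:mf}
If $\mf x_N(0)\Rightarrow\mf g$ for a constant $\mf g\in\Ub^M$, then for every
$t<\infty$ we have $\sup_{s\le t}\norm{\mf x_N(s)-\mf u(s,\mf g)}\to0$ in
probability. In particular, the process $\mf x_N$ converges in distribution to
$\mf u(\cdot,\mf g)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mf}.
\end{proof}

The next proposition shows that the limit is well defined.

\begin{proposition}\label{prop:ode}
For each $\mf g\in\Ub^M$, equation~\eqref{eq:ode} has exactly one solution in
$\Ub^M$ on $[0,\infty)$. If $S\subset\Ub^M$ is closed and convex,
$T(S)\subset S$ and $\mf g\in S$, then the solution stays in $S$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:ode}.
\end{proof}

\subsection{Properties of the mean field}

Let $B_m(\mf u)$ be the sum of $\gamma_jf^{(j)}_k(\mf u)$ over the first $m$
positions $(j,k)$. Both terms in~\eqref{eq:f1} telescope, and we get
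\begin{equation}\label{eq:B}
B_m(\mf u)=\lambda-D(\mf u)-\lambda F_m(\mf u)+\sum_jc_ju^{(j)}_{n_j(m)+1}.
\end{equation}
In particular, $-c\le B_m\le\lambda$ on $\Ub^M$, and
\begin{equation}\label{eq:Blim}
\lim_{m\to\infty}B_m(\mf u)=\lambda-D(\mf u)
\quad\text{if $\mf u$ has vanishing tails.}
\end{equation}
It follows that $T$ maps $\U^M$ into itself, with
\begin{equation}\label{eq:mass}
\norm{T(\mf u)}_1=\norm{\mf u}_1+h\bigl(\lambda-D(\mf u)\bigr),
\qquad\mf u\in\U^M .
\end{equation}

\begin{theorem}\label{thm:exist}
Under~\eqref{eq:load}, the iterates $T^n(\mf e)$ increase to an equilibrium
$\mf P\in\U^M$, and $D(\mf P)=\lambda$. If $d\ge2$, then $\mf P$ decays doubly
exponentially: there are $\kappa>0$, $\omega\in(0,1)$ and $\theta>1$ such that
$P^{(j)}_k\le\kappa\,\omega^{\theta^k}$ for all $j$ and all large $k$.
\end{theorem}

\begin{proof}
Since $\mf e\le T(\mf e)$, Lemma~\ref{lem:T} shows that the iterates increase to
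a fixed point $\mf P\in\Ub^M$. Their norms $\norm{T^n(\mf e)}_1$ are finite and
nondecreasing, so~\eqref{eq:mass} gives $D(T^n(\mf e))\le\lambda$. Hence
$D(\mf P)\le\lambda$. As $B_m(\mf P)=0$, equation~\eqref{eq:B} now yields
\begin{equation}\label{eq:cut}
\sum_jc_jP^{(j)}_{n_j(m)+1}\le\lambda F_m(\mf P),\qquad m\ge0 .
\end{equation}

Choose $m$ so that the $m$th position is $(1,n)$. Then $n_j(m)$ equals
$\nu_j(n)=\lfloor(n-1)w_j/w_1\rfloor+1$, which satisfies
$\nu_j(n+1)\ge\nu_j(n)+1$ and $\nu_j(n)\le\sigma n$. Put
$p_n=\sum_jc_jP^{(j)}_{\nu_j(n)}$ and $K=\lambda\prod_jc_j^{-d_j}$.
By~\eqref{eq:cut},
\begin{equation}\label{eq:p}
p_{n+1}\le\lambda\prod_j\bigl(P^{(j)}_{\nu_j(n)}\bigr)^{d_j}
\le\min\bigl\{\rho\,p_n,\;Kp_n^d\bigr\}.
\end{equation}
The first bound in the minimum holds because the product is at most
$\min_jP^{(j)}_{\nu_j(n)}\le p_n/c$. The second holds because
$P^{(j)}_{\nu_j(n)}\le p_n/c_j$.

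We have $c_jP^{(j)}_k\le p_{\lfloor k/\sigma\rfloor}$ for $k\ge\sigma$. The first
bound in~\eqref{eq:p} therefore gives $\mf P\in\U^M$, and then~\eqref{eq:mass}
gives $D(\mf P)=\lambda$. If $d\ge2$, the numbers $z_n=K^{1/(d-1)}p_n$ tend to
zero and satisfy $z_{n+1}\le z_n^d$. Once $z_{n_0}\le1/2$, we get
$z_n\le2^{-d^{\,n-n_0}}$ for $n\ge n_0$. This is the required decay, with
$\theta=d^{1/\sigma}$.
\end{proof}

Since $D(\mf P)=\lambda$, equality holds in~\eqref{eq:cut}. This recovers the
identities of~\cite[Proposition~4.3]{MKM}. The restriction $d\ge2$ excludes only
the case $M=d_1=1$, in which $P^{(1)}_k=\rho^k$.

The remaining two theorems both rest on the following comparison lemma.

\begin{lemma}\label{lem:comp}
Assume~\eqref{eq:load}.
\begin{enumerate}
\item[(i)] If $\mf a\in\Ub^M$ and $T(\mf a)\le\mf a$, then $\mf a\ge\mf P$.
\item[(ii)] Let $\mf V$ be a random element of $\Ub^M$ which almost surely has
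vanishing tails and satisfies $\mf V\ge\mf P$. If $\E[T(\mf V)]\ge\E[\mf V]$,
then $\mf V=\mf P$ almost surely.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By induction, $\mf a\ge T^n(\mf e)$ for every $n$.

(ii) The numbers $\gamma_j\E[f^{(j)}_k(\mf V)]$ are nonnegative.
By~\eqref{eq:Blim} and bounded convergence, their sum is
\[
\lambda-\E[D(\mf V)]=-\sum_jc_j\,\E\bigl[V^{(j)}_1-P^{(j)}_1\bigr]\le0 .
\]
Hence $\E[T(\mf V)]=\E[\mf V]$, and $V^{(j)}_1=P^{(j)}_1$ almost surely for every
$j$. Taking expectations in~\eqref{eq:mono} with $\mf u=\mf V$ and
$\mf v=\mf P$, we obtain
\[
\E\bigl[V^{(j)}_k-P^{(j)}_k\bigr]\ge
h\mu C_j\,\E\bigl[V^{(j)}_{k+1}-P^{(j)}_{k+1}\bigr]\ge0,\qquad k\ge1 .
\]
Induction on $k$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:attract}
Under~\eqref{eq:load}, $\mf P$ is the only equilibrium with vanishing tails, and
hence the only one in $\U^M$. For every $\mf g\in\U^M$,
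\[
\sup_{t\ge0}\norm{\mf u(t,\mf g)-\mf P}_1\le\norm{\mf g-\mf P}_1
\qquad\text{and}\qquad
\lim_{t\to\infty}\mf u(t,\mf g)=\mf P .
\]
\end{theorem}

\begin{proof}
Uniqueness follows from the two parts of Lemma~\ref{lem:comp}.

For $\mf v\in\U^M$, let $\mf v^+=\max(\mf v,\mf P)$ and
$\mf v^-=\min(\mf v,\mf P)$. Both $T(\mf v)$ and $\mf P$ lie between $T(\mf v^-)$
and $T(\mf v^+)$. By~\eqref{eq:mass} and $D(\mf v^+)\ge D(\mf v^-)$,
\[
\norm{T(\mf v)-\mf P}_1\le\norm{T(\mf v^+)}_1-\norm{T(\mf v^-)}_1
\le\norm{\mf v^+}_1-\norm{\mf v^-}_1=\norm{\mf v-\mf P}_1 .
\]
Thus $T$ maps the set
$\{\mf v\in\Ub^M:\norm{\mf v-\mf P}_1\le\norm{\mf g-\mf P}_1\}$ into itself. This
set is convex, and it is closed by Fatou's lemma. By
Proposition~\ref{prop:ode} it contains $\mf u(t)=\mf u(t,\mf g)$ for all $t$,
which is the stated bound.

Let $\mf a=\liminf_{t\to\infty}\mf u(t)$ and
$\mf b=\limsup_{t\to\infty}\mf u(t)$. Both belong to $\Ub^M$. Moreover, $\mf b$
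has vanishing tails, because $k\gamma_ju^{(j)}_k(t)\le\norm{\mf u(t)}_1$ is
bounded in $t$ and $k$. Put $\mf b_\tau=\sup_{t\ge\tau}\mf u(t)$. For $t\ge\tau$
we have
\[
h\,\dot{\mf u}(t)=T(\mf u(t))-\mf u(t)\le T(\mf b_\tau)-\mf u(t),
\]
and so $\mf b\le T(\mf b_\tau)$. Letting $\tau\to\infty$ gives
$\mf b\le T(\mf b)$. The same argument with infima gives $\mf a\ge T(\mf a)$.
Now Lemma~\ref{lem:comp}(i) shows that $\mf P\le\mf a\le\mf b$, and
Lemma~\ref{lem:comp}(ii), applied to the constant $\mf V=\mf b$, shows that
$\mf b=\mf P$.
\end{proof}

Let $\pi_N$ be the stationary distribution of $\mf x_N$, which exists and is
unique by Theorem~\ref{thm:stab}. The next proof does not use
Theorem~\ref{thm:mf}, Proposition~\ref{prop:ode} or Theorem~\ref{thm:attract}.

\begin{theorem}\label{thm:stat}
Under~\eqref{eq:load}, $\pi_N\Rightarrow\delta_{\mf P}$ as $N\to\infty$.
\end{theorem}

\begin{proof}
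Since $\Ub^M$ is compact, it suffices to show that $\mf V=\mf P$ almost surely
whenever the law of $\mf V$ is a subsequential limit of $\pi_N$. As
$y_j=\sum_{k\ge1}x^{(j)}_{N,k}$, the bound~\eqref{eq:moment} and Fatou's lemma
give $\E\norm{\mf V}_1<\infty$. Thus $\mf V$ has vanishing tails.

Fix a position $(j,k)$ and a polynomial $\phi$. By~\eqref{eq:rates} and Taylor's
formula, the generator of $\mf x_N$ maps the function $\phi(x^{(j)}_k)$ to
$\phi'(x^{(j)}_k)f^{(j)}_k(\mf x)+O(1/N)$, uniformly in $\mf x$. This image has
mean zero under $\pi_N$, so in the limit
$\E[\phi'(V^{(j)}_k)f^{(j)}_k(\mf V)]=0$. Polynomials are dense in $C[0,1]$, and
therefore
\begin{equation}\label{eq:cond}
\E\bigl[T^{(j)}_k(\mf V)\,\big|\,V^{(j)}_k\bigr]=V^{(j)}_k
\quad\text{almost surely.}
\end{equation}

Let $\mf a\in\Ub^M$ be the coordinatewise essential infimum of $\mf V$. Almost
surely $\mf V\ge\mf a$, and hence $T(\mf V)\ge T(\mf a)$. By~\eqref{eq:cond},
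$V^{(j)}_k\ge T^{(j)}_k(\mf a)$ almost surely for each position, which means that
$\mf a\ge T(\mf a)$. Lemma~\ref{lem:comp}(i) now gives $\mf V\ge\mf a\ge\mf P$.
Since~\eqref{eq:cond} also implies $\E[T(\mf V)]=\E[\mf V]$,
Lemma~\ref{lem:comp}(ii) gives $\mf V=\mf P$.
\end{proof}

\begin{remark}\label{rmk:false}
In place of~\eqref{eq:moment}, the proof of Theorem~4.4 in~\cite{MKM} uses the
bound $\E[y_j]\le\rho/(1-\rho)$, attributed to a coupling with random routing.
That bound can fail. Take $M=2$, $d_1=d_2=1$, $\gamma_1=\gamma_2=1/2$, $\mu=1$,
$C_1=1/50$, $C_2=2$ and $\lambda=1/4$, so that $\rho/(1-\rho)<1/3$. Under either
scheme, $D(\mf P)=\lambda$ gives $P^{(2)}_1\ge6/25$, and $f^{(1)}_1(\mf P)=0$
gives $\lambda(1-P^{(1)}_1)P^{(2)}_1\le1/100$. Hence $P^{(1)}_1\ge5/6$, and
Theorem~\ref{thm:stat} shows that $\liminf_N\E[y_1]\ge5/6$.
\end{remark}

\subsection{Propagation of chaos}

Write $q^{(j,i)}_N(t)$ for the occupancy of the $i$th server of type $j$. The
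value $t=\infty$ refers to the stationary system, and we set
$\mf u(\infty,\mf g)=\mf P$.

\begin{proposition}\label{prop:chaos}
Suppose that the law of the initial occupancies is invariant under permutations
of servers of the same type, and that $\mf x_N(0)\Rightarrow\mf g\in\U^M$. Let
$t\in[0,\infty]$, and assume~\eqref{eq:load} if $t=\infty$. Then, for fixed
$r_1,\dots,r_M$, the variables $q^{(j,i)}_N(t)$, $j\in\J$, $i\le r_j$, converge
jointly in distribution to independent random variables. Those of type $j$ have
tail probabilities $u^{(j)}_k(t,\mf g)$, $k\ge0$.
\end{proposition}

\begin{proof}
The dynamics preserve the permutation invariance, and the stationary law has it
by uniqueness. Given $\mf x_N(t)$, the chosen servers are therefore distributed
as samples without replacement from their types. For any integers
$k_{j,i}\ge0$, Theorem~\ref{thm:mf} or Theorem~\ref{thm:stat} gives
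\[
\mathbb P\bigl(q^{(j,i)}_N(t)\ge k_{j,i}\text{ for all }j,i\bigr)
=\E\Bigl[\prod_{j,i}x^{(j)}_{N,k_{j,i}}(t)\Bigr]+O(1/N)
\longrightarrow\prod_{j,i}u^{(j)}_{k_{j,i}}(t,\mf g).
\]
The limiting laws are proper. For $t=\infty$ this holds because
$\mf P\in\U^M$. For finite $t$, the bound $B_m\le\lambda$ gives
$\norm{\mf u(t,\mf g)}_1\le\norm{\mf g}_1+\lambda t$.
\end{proof}

\section{Computation of the stationary distribution}\label{sec:comp}

The proof of existence is also an algorithm. The coordinates of $T^n(\mf e)$
with $k>n$ are zero, so each iteration is a finite computation and no
truncation is needed. Under~\eqref{eq:load}, the iterates are lower bounds for
$\mf P$ and increase to it. By monotone convergence,
$\norm{T^n(\mf e)}_1/\lambda$ increases to $\norm{\mf P}_1/\lambda$, which is the
expression given in~\cite{MKM} for the mean sojourn time in the limiting system.

\section{Conclusion}\label{sec:concl}

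Both schemes of~\cite{MKM} assign a job to the earliest available position in a
fixed list. This makes the drift telescope, and a small Euler step of the drift
preserves order. For exponential job lengths and loads below capacity, these two
facts produce the equilibrium and a comparison lemma. Global attraction and
convergence of the stationary distributions are separate consequences of that
lemma, and neither is needed to prove the other.

\appendix

\section{Proof of Proposition~\ref{prop:ode}}\label{app:ode}

By~\eqref{eq:f2}, $f^{(j)}_k$ depends on at most $M+2$ coordinates, and its
partial derivatives on $\Ub^M$ are bounded uniformly in $j$ and $k$.
By~\eqref{eq:n}, each of these coordinates $u^{(i)}_n$ has
$n+1\le2\sigma(k+1)$. Hence $\mf f$ and $T$ are Lipschitz on $\Ub^M$ for
$\norm{\cdot}$. Let $L$ be a Lipschitz constant for both.

Equation~\eqref{eq:ode} is equivalent to
\[
\mf u(t)=e^{-t/h}\mf g+\int_0^th^{-1}e^{-(t-s)/h}\,T(\mf u(s))\,ds .
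\]
The right side is an average of $\mf g$ and of values of $T(\mf u(\cdot))$. It
therefore defines a map from the set of continuous paths in $S$ to itself. In
the complete metric $\sup_{t\ge0}e^{-Lt/h}\norm{\mf u(t)-\mf v(t)}$, this map is
a contraction with constant $L/(L+1)$, so it has exactly one fixed point. The
case $S=\Ub^M$ gives existence and uniqueness. The general case shows that the
solution stays in $S$. \qed

\section{Proof of Theorem~\ref{thm:mf}}\label{app:mf}

By~\eqref{eq:rates},
\[
\mf x_N(s)=\mf x_N(0)+\int_0^s\mf f(\mf x_N(\tau))\,d\tau+\mf R_N(s)+\mf Z_N(s),
\]
where $\norm{\mf R_N(s)}=O(s/N)$ and the coordinates of $\mf Z_N$ are
martingales starting at zero. The second moment of $Z^{(j)}_{N,k}(t)$ is
$(N\gamma_j)^{-2}$ times the expected number of jumps of $x^{(j)}_{N,k}$ up to
time $t$. Each transition changes one coordinate, and the total transition rate
is at most $N(\lambda+c)$. Doob's inequality therefore gives
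\[
\E\sup_{s\le t}\norm{\mf Z_N(s)}^2
\le4\sum_{j,k}\E\bigl[Z^{(j)}_{N,k}(t)^2\bigr]
\le\frac{4(\lambda+c)t}{N\min_j\gamma_j^2}.
\]
With $L$ as in Appendix~\ref{app:ode}, Gronwall's inequality yields
\[
\sup_{s\le t}\norm{\mf x_N(s)-\mf u(s,\mf g)}
\le e^{Lt}\Bigl(\norm{\mf x_N(0)-\mf g}+O(t/N)
+\sup_{s\le t}\norm{\mf Z_N(s)}\Bigr),
\]
and the right side tends to zero in probability. \qed

\end{document}
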